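# A short proof of the error estimates for system identification and predictions with the Koopman operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zuazua estimated the error made when a vector field and its flow are recovered from random samples by generator Extended Dynamic Mode Decomposition (gEDMD) on a finite element space. We give a short, self-contained proof of their estimates. We compare the data-driven prediction directly with the projection of the true flow, so that sampling and discretization appear as two source terms in one linear equation. The proof needs only Rolle's theorem, an integration by parts and Markov's inequality.

The result is somewhat stronger than the original. It holds for every degree and dimension, with an explicit sample size, without the condition number of the mass matrix, and with an exponential rate bounded independently of the mesh.

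## 1 Introduction

### 1.1 Learning a differential equation from samples

Suppose that a system is governed by an equation

$$\dot x=f(x),\qquad x\in\mathbb R^d, \tag{1}$$

whose right-hand side has been measured at only $m$ random points. How well can $f$ be reconstructed? How well can the trajectories be predicted?

### 1.2 The operator approach and its error

Following Koopman [6], one can replace (1) by the linear transport equation with velocity $f$. The gEDMD algorithm [5] approximates this equation from the data, on a finite-dimensional space of functions. For finite elements of degree $k$ and mesh size $h$, the main result of Zhang and Zuazua [16, Proposition 5.1] bounds the error by a sampling term in $m^{-1/2}$, plus a term in $h^{k+1}$ for the vector field and in $h^k$ for the flow.

Our purpose is to obtain this result with less machinery. We regard gEDMD as a Galerkin scheme with a random quadrature rule, and check the stability and consistency of that scheme directly.

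## 2 Koopman operators

### 2.1 Definitions

We work in the setting of [16]. Let $Q=[0,L]^d$ and $k\ge1$. Let $f\in C^{k+1}(Q,\mathbb R^d)$, meaning that $f$ is the restriction of a $C^{k+1}$ vector field on $\mathbb R^d$. We assume that its flow satisfies

$$\Phi_f^t(Q)\subset Q,\qquad t\ge0, \tag{2}$$

and we fix a time horizon $T>0$. The Koopman operator is $\mathcal K=f\cdot\nabla$. For $i=1,\dots,d$, put

$$g_i(x)=x_i,\qquad u_i(t,x)=\big(\Phi_f^t(x)\big)_i .$$

The flow of a $C^{k+1}$ vector field is $C^{k+1}$ in $(t,x)$ [4, Chapter V], so $u_i\in C^{k+1}([0,T]\times Q)$. Moreover

$$\mathcal Kg_i=f_i,\qquad u_i(0)=g_i,\qquad \partial_tu_i=\mathcal Ku_i. \tag{3}$$

The last identity follows by differentiating $u_i(t+s,x)=u_i(t,\Phi_f^s(x))$ at $s=0$.

### 2.2 Earlier error estimates

- **The original proof.** In [16], the exact Galerkin solution is inserted between the flow and its prediction. Its distance to the flow is taken from the convergence theory for hyperbolic equations in [10, Section 14.3]. The accompanying interpolation estimates are used under the condition $k+1>d/2$. Its distance to the prediction is bounded using the central limit theorem, several equivalences of matrix norms and a perturbation bound for matrix exponentials. The extension to control systems in [11] uses the same splitting and the same result from [10].

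- **Finite samples.** Nüske et al. [8] replace the central limit theorem by Chebyshev's inequality and a union bound. Philipp et al. [9] apply Markov's inequality to a squared Frobenius norm, and we borrow this step. A general framework for approximating the operator itself is developed in [7]. The rate $h^k$ for the flow requires a further argument in each case.

- **Stability.** Čukarska et al. [2] show that gEDMD preserves quasi-dissipativity. They deduce convergence of the predictions, without a rate, from the Trotter–Kato theorem. We use the same property quantitatively.

Our other ingredients are classical. They are the energy method for Galerkin schemes [3, 10], Strang's treatment of quadrature as a consistency error [13], the use of Rolle's theorem for interpolation (see [12]), and the reduction of tensor-product projections to one variable (see [1, Theorem 8]). Our contribution is the way they are combined. The intermediate Galerkin solution disappears, together with the convergence theorem and the perturbation bound attached to it. No result from finite element theory or from the Koopman literature is assumed.

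Section 3 contains two deterministic inequalities and Section 4 the probabilistic one. The proof is completed in Section 5.1. Section 5.2 and Appendix A are complements, on sample sizes and on the constants.

### 2.3 Notations

Let $\mu$ be the uniform probability measure on $Q$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q,\mu)$, and $|||\cdot|||$ for the induced operator norm. We set

$$|v|_{k+1}^2=\sum_{|\beta|=k+1}\|\partial^\beta v\|^2,\qquad F=\sum_{j=1}^d\|f_j\|_\infty .$$

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$.

The normalization of $\mu$ matches the weight $1/m$ in the algorithm. With unnormalized Lebesgue measure the weight is $L^d/m$, the operators are unchanged, and all $L^2$ norms are multiplied by $L^{d/2}$.

## 3 Finite element approximation of the Koopman operator

### 3.1 The Galerkin projection

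Divide $[0,L]$ into intervals of equal length $h$. Let $S$ be the space of continuous functions that are polynomials of degree at most $k$ on each interval. The finite element space of [16] is the $d$-fold tensor product

$$V=S\otimes\cdots\otimes S,\qquad N=\dim V=(1+kL/h)^d .$$

It contains the $g_i$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\mathcal K_h=\Pi\mathcal K|_V$.

Let $c_k$ be the norm of differentiation on the polynomials of degree at most $k$ in $L^2(0,1)$. If a function $w$ belongs to $S$ on every line parallel to the $j$-th axis, then rescaling each interval gives

$$\|\partial_jw\|\le c_kh^{-1}\|w\|. \tag{4}$$

### 3.2 Accuracy

**Proposition 3.1.** *For $v\in C^{k+1}(Q)$ and $j=1,\dots,d$,*

$$\|v-\Pi v\|\le h^{k+1}|v|_{k+1},\qquad \|\partial_j(v-\Pi v)\|\le(1+2c_k)\,h^k|v|_{k+1}. \tag{5}$$

*Proof.* Let $I_j$ be interpolation in $S$ at the multiples of $h/k$, and let $P_j$ be the orthogonal projection onto $S$. Both act in the variable $x_j$ only.

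Fix the other variables and a closed mesh interval $J$. The function $v-I_jv$ has $k+1$ zeros in $J$. By Rolle's theorem, each of its derivatives of order $0,\dots,k$ vanishes somewhere in $J$. Its derivative of order $k+1$ is $\partial_j^{k+1}v$. A $C^1$ function $z$ with a zero in $J$ satisfies $\|z\|_{L^2(J)}\le h\|z'\|_{L^2(J)}$, by the Cauchy–Schwarz inequality. Applying this $k+1$ times, summing the squares over $J$ and integrating in the other variables, we get

$$\|v-I_jv\|\le h\|\partial_j(v-I_jv)\|\le h^{k+1}\|\partial_j^{k+1}v\|. \tag{6}$$

The $P_j$ are commuting orthogonal projections with product $\Pi$. Hence the terms of $v-\Pi v=\sum_jP_1\cdots P_{j-1}(v-P_jv)$ are mutually orthogonal, and

$$\|v-\Pi v\|^2\le\sum_j\|v-P_jv\|^2\le\sum_j\|v-I_jv\|^2\le h^{2k+2}|v|_{k+1}^2 .$$

This is the first inequality. Together with (6), it shows that $w=I_jv-\Pi v$ has norm at most $2h^{k+1}|v|_{k+1}$. For the second inequality, write $v-\Pi v=(v-I_jv)+w$, and apply (6) to the first term and (4) to $w$. □

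### 3.3 Stability

**Proposition 3.2.** *Let $\omega=\min\big\{|||\mathcal K_h|||,\ \tfrac12\|\operatorname{div}f\|_\infty\big\}$. Then*

$$\langle\mathcal K_hv,v\rangle\le\omega\|v\|^2,\qquad v\in V. \tag{7}$$

*Proof.* The bound by $|||\mathcal K_h|||$ is immediate. By (2), we have $f\cdot\nu\le0$ on the faces of $Q$, where $\nu$ is the outward normal. Since $v$ is Lipschitz, we may integrate by parts and discard the boundary term:

$$\langle\mathcal K_hv,v\rangle=\frac12\int_Qf\cdot\nabla(v^2)\,d\mu\le-\frac12\int_Q(\operatorname{div}f)\,v^2\,d\mu .\qquad\square$$

## 4 Generator Extended Dynamic Mode Decomposition with exact mass matrix

### 4.1 The algorithm

Let $\psi_1,\dots,\psi_N$ be the nodal basis of $V$. The mass and stiffness matrices are

$$M_{pq}=\langle\psi_p,\psi_q\rangle,\qquad R_{pq}=\langle\psi_p,\mathcal K\psi_q\rangle,$$

so $\mathcal K_h$ has matrix $M^{-1}R$. Let $\rho^-$ and $\rho^+$ be the smallest and largest eigenvalues of $M$.

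Given independent points $x^1,\dots,x^m$ with law $\mu$, the algorithm of [16] computes

$$R^m_{pq}=\frac1m\sum_{l=1}^m\psi_p(x^l)\,f(x^l)\cdot\nabla\psi_q(x^l), \tag{8}$$

which is defined almost surely. It returns the operator $\mathcal K_h^m$ on $V$ with matrix $M^{-1}R^m$. The approximations of $f_i$ and $u_i(t)$ are then

$$\mathcal K_h^mg_i\qquad\text{and}\qquad\varphi_i(t)=e^{t\mathcal K_h^m}g_i .$$

### 4.2 Convergence

Put $D=\mathcal K_h^m-\mathcal K_h$ and $\Delta=R^m-R$. Let $\sigma_{pq}^2$ be the variance of $\psi_p\mathcal K\psi_q$ under $\mu$, and let $\sigma=\max_{p,q}\sigma_{pq}$. For $\alpha\in[0,1)$, define

$$C_h^k(f,\alpha)=\frac{\sigma}{\sqrt{1-\alpha}},\qquad \delta_m=\frac N{\rho^-}\,C_h^k(f,\alpha)\,m^{-1/2}. \tag{9}$$

**Proposition 4.1.** *For every $m\ge1$, we have $|||D|||\le\delta_m$ with probability at least $\alpha$.*

*Proof.* If $v,w\in V$ have coordinate vectors $a,b$, then

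$$\langle Dv,w\rangle=b^\top\Delta a\le\|\Delta\|_F\,|a|\,|b|\le\frac{\|\Delta\|_F}{\rho^-}\,\|v\|\,\|w\| .$$

Thus $|||D|||\le\|\Delta\|_F/\rho^-$. Each $\Delta_{pq}$ is an average of $m$ independent centered variables of variance $\sigma_{pq}^2$, so $\mathbb E\|\Delta\|_F^2\le N^2\sigma^2/m$. By Markov's inequality, with probability at least $\alpha$,

$$\|\Delta\|_F\le N\,C_h^k(f,\alpha)\,m^{-1/2}. \tag{10}$$

This proves the claim. □

## 5 Quantitative analysis

### 5.1 Error estimates for system identification and predictions

**Proposition 5.1.** *Let $d,k\ge1$, and let $f\in C^{k+1}(Q,\mathbb R^d)$ satisfy (2). There is a constant $C_2$, depending only on $f,k,Q,T$, with the following property. For every mesh size $h$, every $\alpha\in[0,1)$ and every $m\ge1$, with probability at least $\alpha$, we have for all $i$*

$$\|\mathcal K_h^mg_i-f_i\|\le\delta_m\|g_i\|+h^{k+1}|f_i|_{k+1}. \tag{11}$$

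*If $m$ is large enough that $T\delta_m\le1$, then on the same event, for all $i$ and all $t\in[0,T]$,*

$$\big\|\varphi_i(t)-(\Phi_f^t)_i\big\|\le5\,t\,e^{\omega t}\,\delta_m\|g_i\|+C_2h^k. \tag{12}$$

*Proof.* We work on the event $|||D|||\le\delta_m$. By (3),

$$\mathcal K_h^mg_i-f_i=Dg_i+(\Pi f_i-f_i), \tag{13}$$

and (11) follows from (5).

Now suppose that $T|||D|||\le1$. Write $u=u_i$ and $\theta=\varphi_i-\Pi u$. By (3), we have $\theta(0)=0$ and

$$\theta'=\mathcal K_h^m\theta+D\Pi u-\Pi\mathcal K(u-\Pi u). \tag{14}$$

By (7), $\langle\mathcal K_h^mv,v\rangle\le(\omega+1/T)\|v\|^2$ on $V$. Differentiating $\|e^{t\mathcal K_h^m}v\|^2$ therefore gives $|||e^{t\mathcal K_h^m}|||\le e^{1+\omega t}$ for $t\in[0,T]$.

Let $U=\max_i\max_{0\le t\le T}|u_i(t)|_{k+1}$. By (5) and $h\le L$,

$$\|u-\Pi u\|\le LUh^k,\qquad\|\mathcal K(u-\Pi u)\|\le(1+2c_k)FUh^k. \tag{15}$$

Variation of constants in (14), followed by $\|\varphi_i-u\|\le\|\theta\|+\|u-\Pi u\|$, yields

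$$\|\varphi_i(t)-u(t)\|\le e^{1+\omega t}\int_0^t\|D\Pi u(s)\|\,ds+C_2h^k, \tag{16}$$

where

$$C_2=U\Big(L+(1+2c_k)\,FT\,e^{1+T\|\operatorname{div}f\|_\infty/2}\Big).$$

Finally, (2) gives $0\le u\le L$, so $\|\Pi u(s)\|\le L=\sqrt3\,\|g_i\|$. The integral in (16) is thus at most $\sqrt3\,t\,\delta_m\|g_i\|$. Since $e\sqrt3<5$, this proves (12). □

The inequalities of [16, Proposition 5.1], asserted for large $m$ with probability at least $\alpha$, are

$$\|\mathcal K_h^mg_i-f_i\|\le\frac N{\rho^-}\sqrt{\frac{\rho^+}{\rho^-}}\,C_h^k(f,\alpha)\,m^{-1/2}\|g_i\|+C_1h^{k+1}|f_i|_{k+1},$$

$$\big\|\varphi_i(t)-(\Phi_f^t)_i\big\|\le C_3\,t\,e^{t|||\mathcal K_h|||}\frac N{\rho^-}\sqrt{\frac{\rho^+}{\rho^-}}\,C_h^k(f,\alpha)\,m^{-1/2}\|g_i\|+C_2h^k .$$

Since $\rho^+\ge\rho^-$, $\omega\le|||\mathcal K_h|||$ and $\delta_m\to0$, they follow from (11) and (12), with $C_1=1$ and $C_3=5$.

**Remark 5.1.** Probability enters only through (10). The constant in (9) can therefore be replaced by any constant for which (10) holds with probability at least $\alpha$. This includes any constant satisfying the entrywise bound [16, (73)], on which the original proof rests. Appendix A gives explicit Gaussian constants. It also shows that the conditions $\alpha<1$ and $T<\infty$, both used in the proof in [16], cannot be dropped.

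### 5.2 Number of samples

The rate $\omega$ stays bounded as $h\to0$, whereas (4) gives only $|||\mathcal K_h|||\le c_kF/h$. Moreover, (13) and (16) involve $D$ only through its action on deterministic functions. The usual variance computation for projection estimators (see [15, Section 1.7]) then makes the dependence on $h$ explicit.

**Proposition 5.2.** *Under the assumptions of Proposition 5.1, put $\eta=\big((1-\alpha)mh^d\big)^{-1/2}$. There is a constant $C$, depending only on $f,k,Q,T$, such that with probability at least $\alpha$, for all $i$,*

$$\|\mathcal K_h^mg_i-f_i\|\le C(\eta+h^{k+1}),$$

*and, provided $(1-\alpha)m\ge Ch^{-2d-2}$,*

$$\max_{0\le t\le T}\big\|\varphi_i(t)-(\Phi_f^t)_i\big\|\le C(\eta+h^k).$$

*Proof.* Let $(\chi_p)$ be an orthonormal basis of $V$. By scaling and the equivalence of norms on the polynomials of one cell,

$$\sum_p\chi_p(x)^2=\max_{w\in V,\ \|w\|=1}w(x)^2\le Ch^{-d}.$$

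For fixed $v\in V$, (8) shows that $\langle Dv,\chi_p\rangle$ is the centered sample mean of $\chi_p\mathcal Kv$. Hence

$$\mathbb E\|Dv\|^2\le\frac1m\int_Q\sum_p\chi_p^2\,(\mathcal Kv)^2\,d\mu\le\frac{C}{mh^d}\|\mathcal Kv\|^2. \tag{17}$$

By (15), $\|\mathcal K\Pi u_i(s)\|$ is bounded independently of $h$ and $s\in[0,T]$. So the variable

$$X=\sum_i\Big(\|Dg_i\|+\int_0^T\|D\Pi u_i(s)\|\,ds\Big)$$

satisfies $\mathbb EX\le C(mh^d)^{-1/2}$. Summing (17) over $v=\chi_1,\dots,\chi_N$ and using (4) also gives $\mathbb E|||D|||^2\le Ch^{-2d-2}/m$.

After enlarging $C$, Markov's inequality shows that $X\le C\eta$ fails with probability at most $(1-\alpha)/2$. Under the condition on $m$, the same is true of $T|||D|||\le1$. The two estimates now follow from (13) and (16). □

At a fixed confidence level, accuracy $\varepsilon$ is therefore reached with the following parameters, up to constants.

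| | Mesh size | Sufficient number of samples |
|---|---|---|
| Vector field | $\varepsilon^{1/(k+1)}$ | $\varepsilon^{-2-d/(k+1)}$ |
| Flow | $\varepsilon^{1/k}$ | $\varepsilon^{-\max\{2k+d,\ 2d+2\}/k}$ |

For $d=k=1$, the first line gives $\varepsilon^{-5/2}$ in place of the $\varepsilon^{-6}$ of [16, (92)]. This is still more than the roughly $\varepsilon^{-1/2}$ samples found there for linear interpolation. For $k=1$, the second line gives the exponent stated in [11, Theorem 6] for the algorithm with an empirical mass matrix.

## 6 Conclusion

The estimates of Zhang and Zuazua follow from the two identities (13) and (14). In (14), one integration by parts controls the propagation of both the sampling error and the discretization error. This shortens the proof and removes the mesh size from the exponential factor. The sufficient sample sizes still grow exponentially with $d$, in line with the conclusions of [16].

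## A The constants

This appendix is not used in the proofs above.

**Gaussian constants.** Let $Z$ be a standard normal variable, and define $z\ge0$ by $\mathbb P(|Z|\le z)=\alpha$. Put $s^2=\sum_{p,q}\sigma_{pq}^2$. We claim that for large $m$, with probability at least $\alpha$,

$$\|\Delta\|_F\le s\sqrt{z^2+2}\;m^{-1/2}. \tag{18}$$

We may assume $s>0$. By the multivariate central limit theorem, $m\|\Delta\|_F^2/s^2$ converges in law to a convex combination $Y$ of independent copies of $Z^2$. We compare $Y$ with $Z^2$ by a standard convexity argument; see [14] for finer comparisons.

The density of $Z^2$ is proportional to $y^{-1/2}e^{-y/2}$, so $\mathbb P(Z^2>z^2+r)<(1-\alpha)e^{-r/2}$ for $r>0$. Markov's and Jensen's inequalities give

$$\mathbb P(Y\ge z^2+2)\le\tfrac12\,\mathbb E(Y-z^2)_+\le\tfrac12\,\mathbb E(Z^2-z^2)_+<1-\alpha,$$

and (18) follows.

Since $s\le N\sigma$, Proposition 5.1 holds for large $m$ with $C_h^k(f,\alpha)=\sigma\sqrt{z^2+2}$. Furthermore, each row of $(\sigma_{pq})$ has at most $(2k+1)^d$ nonzero entries, so $s^2\le(2k+1)^dN\sigma^2$. Hence even the single-entry quantile $\sigma z$ is admissible when $\alpha>0$ and $N\ge(2k+1)^d(1+2/z^2)$.

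**The confidence level.** Take $d=L=1$ and $f(x)=-x$, and fix the mesh. Then $|f|_{k+1}=0$, and the identification error is $Dg_1$.

With probability $4^{-m}$, all sample points lie in $[0,1/4]$. In that case $\|Dg_1\|\ge|\langle Dg_1,1\rangle|\ge1/4$. So no bound in $m^{-1/2}$ holds with $\alpha=1$. This endpoint appears in the statement of [16, Proposition 5.1], but the constant there is defined only for $\alpha<1$.

In the same example, $\sqrt m\,\big(\langle Dg_1,1\rangle,\langle Dg_1,g_1\rangle\big)$ converges to a nondegenerate Gaussian vector in the plane. For fixed $c$, the limiting probability that $\|Dg_1\|\le cz\,m^{-1/2}$ is therefore $O(z^2)=O(\alpha^2)$ as $\alpha\to0$. Thus the single-entry quantile cannot be admissible for all $\alpha$ on a fixed mesh, even with the factor $\sqrt{\rho^+/\rho^-}$.

**The time horizon.** Take $d=L=1$ and $f(x)=x(1-x)(x-\frac12)$. As $t\to\infty$, $\Phi_f^t$ converges in $L^2$ to the indicator function of $(\frac12,1]$. When $1/h$ is odd, the jump lies at the midpoint of a cell. By scaling, the distance from this indicator to $V$ is then at least $c\,h^{1/2}$, with $c>0$ depending only on $k$.

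If $C_2$ could be chosen independently of time, letting $m\to\infty$ and then $t\to\infty$ would bound this distance by $C_2h^k$. This is false for small $h$.
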